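# A SHORT PROOF THAT PRICING P-CYCLES IS NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajan and Atamtürk showed that finding a p-cycle of negative weight, the pricing problem of their survivable network design model, is NP-hard. This note proves their theorem with a single degree count. On any connected graph, weights can be read off from the node degrees so that the negative p-cycles are exactly the Hamiltonian cycles. The argument needs no gadget, auxiliary graph, or large constant. It also gives strong NP-hardness on 3-connected planar cubic graphs, with one weight common to all arcs and one common to all chords.

**Keywords:** p-cycles, column generation, Hamiltonian cycles, NP-hardness.

## 1. Introduction

This note concerns the complexity of generating protection cycles for a telecommunication network. Slack reserved on a directed cycle, called a *p-cycle*, protects flow on the links of the cycle and on its chords. A network may have exponentially many such cycles, so a column generation algorithm adds them only when their reduced cost is negative. The *pricing problem* is to find such a cycle, where both the arcs and the chords contribute to the cost.

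Undirected p-cycles are due to Grover and Stamatelakis [4]. Rajan and Atamtürk [7] introduce the directed model and prove that its pricing problem is NP-hard. Their reduction starts from the traveling salesman problem (TSP) with a threshold $k$. They build $k$ and a large constant $M$ into the weights of a complete graph and count the chords of a cycle as a quadratic function of its length. The result is a three-term expression, in which $M$ is chosen to make every short cycle positive.

The theorem also follows from results on negative cycles without chord weights. Arkin and Papadimitriou [1] show that detecting a negative cycle in a mixed graph is NP-complete. Guo and Li [5] show the same for negative directed cycles with at least three arcs, using variable and clause gadgets for a restricted satisfiability problem. Quoting either result would only move the work elsewhere, and neither is used here.

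The proof below keeps one idea of [7]: a common negative chord weight can ensure that only Hamiltonian cycles are negative. It also uses the standard device of rewarding every visited node equally; see [3, Theorem 1] for a recent use in another pricing problem. The new step is to charge each node its degree minus two. The chords then cancel without being counted, and what remains is the size of the cut around the cycle. Connectivity of the graph does the job of the constant $M$.

The only outside fact needed for the theorem is the NP-completeness of the Hamiltonian cycle problem [6], from which the hardness of TSP is itself usually derived.

**Outline.** Section 2 defines the pricing problem and proves the theorem. Section 3 specializes the proof to complete graphs, which are the instances of [7], and to planar cubic graphs. Section 4 concludes.

## 2. Pricing of p-cycles

### 2.1 The problem

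Let $G=(N,E)$ be a simple undirected graph with $n$ nodes, and let $\deg(i)$ be the degree of node $i$. Each link $[ij]\in E$ gives two arcs $(ij)$ and $(ji)$, and $A$ denotes the set of all arcs.

A *p-cycle* is a simple directed cycle with at least three arcs. An arc $(ij)$ is a *chord* of a p-cycle $c$ if $i$ and $j$ lie on $c$ but are not consecutive on it. As in [7], the two directions of such a link count as two chords. Let $h(c)$ be the set of chords of $c$. For arc weights $f^a$ and chord weights $f^h$, the *weight* of $c$ is

$$
f(c)=\sum_{(ij)\in c} f^a_{ij}+\sum_{(ij)\in h(c)} f^h_{ij}.
$$

**Pricing Problem of P-cycles (PPP).** The input consists of $G$ and rational vectors $f^a,f^h$ indexed by $A$. The task is to return a p-cycle $c$ with $f(c)<0$, or to report that there is none.

### 2.2 Complexity

Deciding whether an undirected graph has a Hamiltonian cycle is NP-complete [6]. The graph may be assumed connected, since disconnected graphs are easy to recognize and are never Hamiltonian.

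**Theorem 1** (Rajan and Atamtürk [7]) *PPP is NP-hard.*

PROOF: Given a connected graph $G$ with $n$ nodes, set

$$
f^a_{ij}=\deg(i)-2-\frac1n,\qquad f^h_{ij}=-1\qquad\text{for all }(ij)\in A. \tag{1}
$$

Let $c$ be a p-cycle with $\ell$ nodes, and let $\operatorname{out}(c)$ be the number of arcs from a node on $c$ to a node off $c$. At each node $i$ of $c$, two outgoing arcs lead to the neighbors of $i$ along $c$. Each of the other $\deg(i)-2$ either is a chord or ends off $c$. Summing over the nodes of $c$, the chords cancel and

$$
f(c)=\operatorname{out}(c)-\frac{\ell}{n}. \tag{2}
$$

If $c$ is Hamiltonian, then $f(c)=-1$. Otherwise $\ell<n$, and $\operatorname{out}(c)\ge1$ because $G$ is connected, so $f(c)>0$. Thus solving PPP decides whether $G$ is Hamiltonian. $\diamond$

## 3. Dense and sparse networks

The reduction in [7] produces complete graphs with positive arc weights and a common negative chord weight. Part (i) of the next corollary recovers hardness under these restrictions. Part (ii) treats sparse networks, using the theorem of Garey, Johnson and Tarjan [2] that the Hamiltonian cycle problem is NP-complete on 3-connected planar cubic graphs.

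**Corollary 2** *PPP with positive arc weights and all chord weights equal to $-1$ is strongly NP-hard in each of the following cases:*

*(i) $G$ is complete and the arc weights take at most two values;*

*(ii) $G$ is 3-connected, planar and cubic, and all arc weights are equal.*

PROOF: (i) Let $H$ be a graph with $n\ge4$ nodes. Give the complete graph on these nodes the weights (1), and add $1$ to $f^a_{ij}$ whenever $[ij]$ is not a link of $H$. Each arc weight is now $n-3-1/n$ or $n-2-1/n$, and both are positive. Non-Hamiltonian p-cycles still have positive weight. A Hamiltonian p-cycle that uses $b$ links outside $H$ has weight $b-1$. Hence a negative p-cycle exists exactly when $H$ is Hamiltonian.

(ii) The reduction of Theorem 1 leaves the graph unchanged, so it applies to the graphs of [2]. On a cubic graph, (1) gives every arc the weight $1-1/n$.

In both cases the weights are fractions with denominator $n$ and numerator at most $n^2$ in absolute value, so the hardness is strong. $\diamond$

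**Signs of the dual variables.** In the column generation algorithm of [7], the weights have the form $f^a_{ij}=u_{ji}-v_{ij}$ and $f^h_{ij}=u_{ij}$ with $u,v\le0$. Both families in Corollary 2 have this form: take $u_{ij}=-1$ and $v_{ij}=-1-f^a_{ij}$.

## 4. Conclusions

The hardness of pricing p-cycles follows from identity (2), which shows that arc and chord weights together can measure the cut around a cycle. The identity also explains the original calculation. In a complete graph $\operatorname{out}(c)=\ell(n-\ell)$, and up to scaling this is the coefficient of $M$ in equation (4.10) of [7].

Once this quantity is recognized as a cut, the graph only needs to be connected. Consequently, PPP is NP-hard on every class of connected graphs on which the Hamiltonian cycle problem is NP-hard.
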